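# The Worst-Case Running Time of Mirrored Variational Transport on the *Simplex* Is a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the linear convergence guarantee of Mirrored Variational Transport (**mirrorVT**, [1]) extends to the entropic mirror map that the algorithm uses on the simplex. The guarantee needs a bounded Hessian, which this map does not have. We keep the variational form, geodesic smoothness and geodesic strong convexity of the objective. We solve the variational problem exactly and allow all stepsizes up to a constant that guarantees descent.

Let the simplex have $d\ge3$ coordinates, and let $K=2^{d-1}-2$. For every number $N\ge2$ of particles, we construct a functional and initial particles with all coordinates at least $1/Q$ such that, as $Q\to\infty$, reaching a fixed accuracy takes time $\exp_K(\Omega(Q))$. Here $\exp_K$ is the $K$-fold iterated exponential. For $N=2$ we prove the matching upper bound $\exp_K(O(Q))$ for every functional in the class. For each fixed $N\ge 3$, the worst-case height of the tower is $2^{\Theta(d)}$. With symmetric Dirichlet initialization, the expected error on our functional decays no faster than a negative power of the $K$-fold iterated logarithm of the number of iterations.

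## 1 Introduction

A distributional optimization problem asks for the minimum of a functional $F(p)$ over probability distributions $p$ on a domain $\mathcal X$. Variational Transport (**VT**, [2]) represents $p$ by particles and moves them along the gradient of the function that attains the variational form of $F$. For constrained domains, Nguyen and Sakurai [1] proposed **mirrorVT**, which takes these steps in the dual space of a mirror map $\nabla\varphi$.

Their convergence theorem [1, Theorem 3] assumes that $F$ is geodesically smooth and $\mu$-strongly convex, and that $\alpha\mathbf I\preceq\nabla^2\varphi\preceq\beta\mathbf I$. It states that a step of size $\eta$ contracts the optimization error by the factor $1-\mu\eta/(2\beta^2)$.

On a bounded convex domain, however, a finite $\beta$ makes $\nabla\varphi$ bounded, so the dual domain is again constrained. Neither mirror map used in [1] has a finite $\beta$. One might hope that the boundary only weakens the linear rate to a polynomial one. We show that on the simplex the loss is not bounded by any number of exponentials independent of the dimension.

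Our contributions concern the entropic map of [1], exact variational maximization and the stepsizes described in Section 3.

1) For every $d\ge3$ and $N\ge2$, we give an explicit smooth and strongly convex functional on which the worst-case running time is at least a tower of height $2^{d-1}-2$ in the inverse of the smallest initial coordinate (Theorem 3).

2) We show that this height is exactly optimal for two particles. It is at most $2^{dN}$ for $N$ particles, and a single particle needs at most one exponential (Theorem 4).

3) We extend the lower bound to random initialization. For any positive initial density and large $N$, with high probability the running time on our functionals is a tower in their conditioning parameter, whereas projected **VT** needs polynomial time (Corollary 5). For a fixed functional and Dirichlet initialization, we obtain iterated-logarithm rates for the expected error (Corollary 6).

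## 2 Related Works

Wasserstein gradient flows in a dual space underlie mirrored Langevin dynamics [4] and mirrored Stein methods [5], and are formulated in general in [6]. Convergence guarantees are also known for mirror descent in Wasserstein space under relative smoothness and convexity [7], and for mirror mean-field Langevin dynamics under a log-Sobolev inequality [8]. These two results concern different dynamics. As in classical mirror descent [3], their dual step uses the primal gradient, whereas **mirrorVT** first multiplies it by $\nabla^2\varphi^{-1}$.

On the simplex, **mirrorVT** is gradient descent on softmax logits with the last logit fixed at zero. The closest earlier results therefore concern softmax policy gradient. That method converges asymptotically [9], at a rate $O(1/t)$ with a trajectory-dependent constant [10], and it can be slow to leave a vertex [11]. With linear features it can fail to reach the optimum, and Lin et al. [13] give strict angle conditions that exclude such failures. Fixing one logit produces right angles, which are a boundary case of those conditions.

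The strongest related lower bound that we know is due to Li et al. [12]. They construct a Markov decision process, hence a nonconvex problem, that needs $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations, where $\mathcal S$ is the state space and $\gamma$ the discount factor. We take from them the idea of a chain in which each delay causes a longer one. Each link of their chain raises the delay to a fixed power. In ours each link exponentiates the delay, there are exponentially many links, and the objective is strongly convex in the primal variables.

Three further tools have known sources. The passage from geodesic convexity to convexity in the particle positions is due to Cavagnari et al. [15] and Parker [16]. The variables $e^{-y_j}$ come from the correspondence between exponential reparameterization and log-barrier mirror descent [14]. Our gradient inequalities are versions of the non-uniform Łojasiewicz inequality of [10].

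## 3 Background: mirrorVT on the Simplex

Throughout, $d\ge3$, $\Delta=\{x\in\mathbb R^d_{\ge0}:\sum_jx_j=1\}$, $J=\{1,\dots,d-1\}$ and $K=2^{d-1}-2$. Norms are Euclidean, and $e_j$ is the $j$-th unit vector. We write $\exp_k$ and $\log_k$ for the $k$-fold iterates of $\exp$ and $\log$.

### 3.1 The Class of Functionals

We call a $\mathcal W_2$-continuous functional $F:\mathcal P_2(\Delta)\to\mathbb R$ *admissible* if it satisfies the following assumptions.

**Assumption 1** (Variational form). $F(p)=\max_{f\in\mathcal F}\{\int f\,dp-F^*(f)\}$, where $\mathcal F$ is a class of $C^1$ functions with $|\partial_jf-\partial_lf|\le1$ on $\Delta$ for all $j,l$.

**Assumption 2** (Geodesic smoothness and strong convexity). There is $\mu>0$ such that, along every constant-speed geodesic $(p_s)_{s\in[0,1]}$ of length $W$, the function $F(p_s)-s^2W^2/2$ is concave in $s$ and $F(p_s)-\mu s^2W^2/2$ is convex in $s$.

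Assumption 2 is the derivative-free form of Assumptions 1.1 and 1.2 of [1] for $F$. The gradient bound and the smoothness constant have been normalized to $1$ by rescaling $F$.

### 3.2 The Algorithm

The entropic map of [1] and its inverse are

$$
y_j=\log\frac{x_j}{x_d}\quad(j\in J),\qquad x(y)=\frac{(e^{y_1},\dots,e^{y_{d-1}},1)}{1+\sum_{j\in J}e^{y_j}} .
$$

For a function $f$ and a point $x\in\Delta$, put

$$
A_j[f]=\langle e_j-x,\nabla f(x)\rangle\quad(1\le j\le d),\qquad v[f]=(x_jA_j[f])_{j\in J}.
$$

We omit $[f]$ when it is clear. For $z\in\Delta$ we have $\sum_jz_jA_j=\langle z-x,\nabla f(x)\rangle$, and in particular $\sum_{j\le d}x_jA_j=0$. Assumption 1 gives $|A_j|\le1$. The vector $v[f]$ is the gradient of $y\mapsto f(x(y))$. It is the direction $\nabla^2\varphi^{-1}\nabla f$ of [1].

Let $X_t=(x_t^1,\dots,x_t^N)$ be the particles, which start in the relative interior of $\Delta$. Let $p_t$ be their empirical measure, and let $f_t$ attain the maximum for $F(p_t)$. Then **mirrorVT** updates every particle by

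$$
y^i_{t+1}=y^i_t-\eta_t\,v[f_t](x^i_t),\qquad x^i_{t+1}=x(y^i_{t+1}),\qquad t=0,1,\dots \tag{1}
$$

Since $f_t$ is exact, there is no gradient error. We allow arbitrary stepsizes $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$. The *duration* of a set of iterations is the sum of their stepsizes. The elapsed time and the error are

$$
s_t=\eta_0+\dots+\eta_{t-1}\le t,\qquad \mathrm{Err}_t=F(p_t)-\inf F .
$$

Let $\Phi(X)=N\,F\big(\frac1N\sum_i\delta_{x^i}\big)$, and let $V_t$ be the vector that collects the $N$ directions in (1).

**Lemma 1.** *Let $F$ be admissible.*

(a) *$\Phi$ is $\mu$-strongly convex on $\Delta^N$, has a $1$-Lipschitz gradient, and satisfies $\min\Phi=N\inf F$. The update (1) is gradient descent on $\Phi$ in the variables $y^1,\dots,y^N$.*

(b) *If $f$ has a $1$-Lipschitz gradient and $|A_j[f]|\le1$ on $\Delta$, then $f(x(y+\zeta))\le f(x(y))+\langle v[f],\zeta\rangle+\|\zeta\|^2/2$.*

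(c) *We have $\mathrm{Err}_t\le1$ and*

$$
\Phi(X_{t+1})\le\Phi(X_t)-\frac{\eta_t}2\|V_t\|^2,\qquad \|X_{t+1}-X_t\|\le\frac{\eta_t}2\|V_t\|,\qquad \sum_t\eta_t\|V_t\|^2\le2N. \tag{2}
$$

The proof is in Appendix A.1.

## 4 The Running Time of mirrorVT

### 4.1 The Clock of a Particle

For one particle, define

$$
u_j=e^{-y_j}=\frac{x_d}{x_j}\ \ (j\in J),\qquad Y=\sum_{j\in J}y_j,\qquad \omega=e^{Y/(d-1)},\qquad m=1+\max_ju_j+\max(Y,0).
$$

We call $m$ the *size* of the particle. Its *clock* over a set of iterations is the sum of $\sigma_t=\eta_tx_{t,d}$ over that set, so the clock never exceeds the duration. A superscript $+$ denotes a value after one step.

**Proposition 2.** *For admissible $F$, every particle has the following properties.*

(a) *$Y^+-Y=\sigma A_d$, and $\sigma A_j\le u_j^+-u_j\le\sigma A_j+\sigma\eta|v_j|$. Moreover, $u_j^+-u_j$ is at most $\sigma A_j/2$ if $A_j\le0$, and at most $2\sigma A_j$ if $A_j\ge0$.*

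(b) *$Y\ge-(d-1)\log m$ and $1/x_d\le d\,e^{\max(Y,0)}m^{d-2}\le e^{dm}$. If all coordinates are at least $1/Q$, then $m\le(d+1)Q$.*

(c) *$\omega^+-\omega\le\eta$. If $A_d\le0$, then $\omega^+-\omega\le\eta\,\omega x_dA_d/(2d)$.*

*Now consider a finite interval of iterations with duration $s$, in which the particle has initial size $m$ and clock $\tau$.*

(d) *The size stays at most $m+3\tau$, and $s\le\tau e^{d(m+3\tau)}$.*

(e) *If $Y$ increases by at least $D\ge0$ over the interval, then $s\ge(e^{D/d}-1)/m$.*

(f) *For every $z\in\Delta$, we have $\sum_t\sigma_t\langle x_t-z,\nabla f_t(x_t)\rangle\le C(m+\sqrt\tau)$, where $C$ depends only on $d$ and $N$.*

*Proof.* (a) We have $Y^+-Y=-\eta\sum_{j\in J}x_jA_j=\eta x_dA_d$. Put $a=\eta x_jA_j\in[-1,1]$. Then $u_j^+-u_j=u_j(e^a-1)$ and $u_ja=\sigma A_j$. The claims follow from $a\le e^a-1\le a+a^2$ on $[-1,1]$ and $e^a-1\le a/2$ on $[-1,0]$.

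(b) Use $Y=-\sum_j\log u_j$, $\;1/x_d=1+\sum_je^{y_j}$ and $e^{y_j}=e^Y\prod_{l\ne j}u_l$.

(c) We have $\omega^+=\omega e^{\sigma A_d/(d-1)}$ and $\omega x_d=(\prod_{j\in J}x_j)^{1/(d-1)}\le1$. Apply the same bounds on $e^a-1$.

(d) This follows from (a) and (b).

(e) The quantity $\omega$ starts at a value of at least $1/m$ and is multiplied by at least $e^{D/d}$. By (c), it increases by at most $s$.

(f) Let $L=\sum_{j\in J}z_ju_j+z_dY$. By (a),

$$
L^+-L\le\sigma\langle z-x,\nabla f\rangle+\sigma\eta\|v\|.
$$

Initially $L\le m$, and finally $L\ge-(d-1)\log(m+3\tau)\ge-(d-1)(m+\sqrt{3\tau})$. By the Cauchy–Schwarz inequality and (2), $\sum_t\sigma_t\eta_t\|v_t\|\le\sqrt{2N\tau}$. Summing proves the claim. $\square$

Informally, a particle whose last coordinate stays bounded below has a clock proportional to real time. If its coordinate $j$ is pushed down for a time $T$, then $u_j$ grows to order $T$. To recover that coordinate later, the particle needs a clock of order $T$. If $x_d$ is by then being pushed down, part (e) makes this take real time $e^{\Omega(T)}$. During that delay a second particle can build up values $u_l$ of order $e^{\Omega(T)}$. Our functional makes the particles exchange these roles repeatedly, with one delay for each nonempty proper subset of $J$.

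### 4.2 A Hard Functional

List the nonempty proper subsets of $J$ as $S_1,\dots,S_K$ in order of nondecreasing cardinality, with $S_1=\{1\}$ and $S_2=\{2\}$. Put $S_{K+1}=J$. For a large parameter $\Lambda$, set

$$
\gamma=\frac1{4d},\qquad\xi=\frac\gamma\Lambda,\qquad w_1=\frac1{4\Lambda^2},\qquad w_{k+1}=w_k^{16},\qquad\mu=w_{K+1}.
$$

Let $h_k(x)=\sum_{j\in J\setminus S_k}x_j$. For $1\le k\le K$, define the convex functions

$$
b_k=\max(\gamma+\Lambda x_d-h_k,\,0),\qquad B_k=\sum_{j\le k}w_jb_j^2,\qquad \ell_k=h_{k+1}+(x_d-\xi)^2,\qquad\psi_k=\frac{B_k}{w_k^2}+\ell_k .
$$

Let $H(a)=\max_{\theta\in[0,1]}\{\theta(a-3)-\theta^2/2\}$. This function is convex and nondecreasing. Its derivative is $1$-Lipschitz, equals $0$ for $a\le3$, and equals $1$ for $a\ge4$. The functional is

$$
F_\Lambda(p)=\int\Big(B_K+\frac\mu2\|x\|^2\Big)dp+\sum_{k=1}^Kw_k^6\,H\Big(\int\psi_k\,dp\Big). \tag{3}
$$

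**Theorem 3** (Lower bound). *Let $d\ge3$ and $N\ge2$. There is $C=C(d,N)$ such that, for every $\Lambda\ge C$, the functional $F_\Lambda$ is admissible with $\mu\ge\Lambda^{-C}$ and has the following property. Let $Q\ge1$ and $R>0$ satisfy $\Lambda R\ge C\log(\Lambda Q)$. Suppose that initially*

(i) *every coordinate of every particle is at least $1/Q$;*

(ii) *some particle has $x_2\ge x_1$;*

(iii) *some particle has $x_d\le1/2$ and $u_j-2u_1\ge R$ for $2\le j\le d-1$.*

*Then, for all stepsizes in $(0,1]$,*

$$
\mathrm{Err}_t\ge\Lambda^{-C}\qquad\text{whenever}\qquad s_t<\exp_K\Big(\frac{\Lambda R}{14d}\Big).
$$

The proof is in Appendix A.2. There we also check that the dual functional is geodesically smooth, as [1] requires, and that the smoothness constant of $F_\Lambda$ is at least $1/4$. The range $(0,1]$ therefore contains every stepsize allowed in [1, Theorem 3].

### 4.3 Convergence Analysis

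**Theorem 4** (Upper bound). *Let $d\ge3$ and let $F$ be admissible. Put $k_1=1$, $k_2=K$, and $k_N=2^{dN}$ for $N\ge3$. There is $C=C(F,d,N)$ with the following property. If all coordinates of the $N$ initial particles are at least $1/Q$, then, for all stepsizes in $(0,1]$,*

$$
\mathrm{Err}_t\le\frac C{s_t}\qquad\text{whenever}\qquad s_t\ge\exp_{k_N}(CQ).
$$

The proof is in Appendix A.3.

To compare the two theorems, fix $\Lambda$ and let $Q\to\infty$. Take a first particle with

$$
x_d\in[1/3,1/2],\qquad x_j\in[1/Q,2/Q]\quad(2\le j\le d-1). \tag{4}
$$

Let the other particles have $x_2\ge x_1$ and all coordinates at least $1/(2d)$. For large $Q$, the first particle has $u_1\le3/2$ and $u_j\ge Q/6$ for $j\ge2$. Theorem 3 thus applies with $R=Q/7$, and a fixed accuracy needs time $\exp_K(\Omega(Q))$.

Hence the worst-case height of the tower is exactly $2^{d-1}-2$ for $N=2$. For $N\ge3$ it lies between $2^{d-1}-2$ and $2^{dN}$.

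## 5 Case Studies with Random Initialization

In [1], the initial particles are drawn independently from a fixed distribution. Our first consequence shows that the slow runs need not be rare.

**Corollary 5.** *Draw the particles independently from a positive density on $\Delta$, where $d\ge3$. There is $q>0$, depending only on the density, such that the following holds for every $N\ge2$ and all sufficiently large $\Lambda$, with $C$ as in Theorem 3. With probability at least $\max\{q^2/2,\,1-3(1-q)^N\}$, **mirrorVT** on $F_\Lambda$ with any stepsizes in $(0,1]$ satisfies*

$$
\mathrm{Err}_t\ge\Lambda^{-C}\qquad\text{for all }t<\exp_K\big(\Lambda/(14d)\big).
$$

*From any initial particles, the projected method **projVT** of [1] with stepsize $1$ gets below this error in $O(\Lambda^C\log\Lambda)$ iterations.*

*Proof.* Take $R=1$ and $Q=\Lambda$. The sets of points described in (ii) and (iii) are disjoint and have nonempty interior. Let $q\in(0,1/2]$ be the smaller of their probabilities. Both sets contain a particle with probability at least $\max\{q^2,1-2(1-q)^N\}$. The probability that (i) fails tends to $0$ as $\Lambda\to\infty$. The first claim now follows from Theorem 3.

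The method **projVT** is projected gradient descent on $\Phi$. By smoothness and strong convexity,

$$
\Phi(X^+)\le\min_{Z\in\Delta^N}\Big\{\Phi(Z)+\frac{1-\mu}2\|Z-X\|^2\Big\}.
$$

Take $Z=\mu X^*+(1-\mu)X$, where $X^*$ is the minimizer. Strong convexity shows that each step multiplies the error by at most $1-\mu$. $\square$

The second consequence concerns the expected error for a fixed functional, which is the quantity bounded in [1, Theorem 3].

**Corollary 6.** *Let $d\ge3$. Draw the particles independently from $\mathrm{Dirichlet}(a,\dots,a)$ with $a>0$, and use a constant stepsize $\eta\in(0,1]$. For every $N\ge2$, there are an admissible $F$ and $c>0$ such that, for all large $t$,*

$$
\mathbb E[\mathrm{Err}_t]\ge c\,(\log_Kt)^{-a(d-2)} .
$$

*For $N=2$, every admissible $F$ satisfies $\mathbb E[\mathrm{Err}_t]=O\big((\log_Kt)^{-a}\big)$.*

*Proof.* Fix $\Lambda$ as in Theorem 3. The initial configuration described around (4) has probability $\Omega(Q^{-a(d-2)})$. Apply Theorem 3 with $Q=100\,d\log_Kt$ and $R=Q/7$.

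For the upper bound, apply Theorem 4 with $Q=\log_K(\eta t)/C$. Some initial coordinate is below $1/Q$ with probability $O(Q^{-a})$, and then $\mathrm{Err}_t\le1$. Otherwise $\mathrm{Err}_t\le C/(\eta t)$. $\square$

The simplex experiment of [1] uses $d=5$, $N=50$ and $a=5$. With that initialization, our functional has expected error at least $c\,(\log_{14}t)^{-15}$, with fourteen nested logarithms.

## 6 Conclusions And Future Works

With the entropic map and finitely many particles, exact **mirrorVT** converges on every admissible functional. With two or more particles, however, its worst-case running time is a tower whose height is exponential in the dimension. For two particles the height is exactly $2^{d-1}-2$. A substantially better guarantee therefore needs further assumptions or a change to the algorithm.

The results have limits. Our functionals are very ill-conditioned, and they are not the divergences used in the experiments of [1]. The constant in Theorem 4 comes from compactness and is not explicit. The construction uses the fixed last logit, so it does not address other mirror maps. We leave open the exact height for $N\ge3$, and the height when the condition number is bounded.

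## References

[1] D. H. Nguyen and T. Sakurai. A particle-based algorithm for distributional optimization on constrained domains via variational transport and mirror descent. arXiv:2208.00587, 2022. Journal version in *Machine Learning*, 2023. Our numbering refers to the arXiv version.

[2] L. Liu, Y. Zhang, Z. Yang, R. Babanezhad and Z. Wang. Infinite-dimensional optimization for zero-sum games via variational transport. *ICML*, 2021.

[3] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 2003.

[4] Y.-P. Hsieh, A. Kavis, P. Rolland and V. Cevher. Mirrored Langevin dynamics. *NeurIPS*, 2018.

[5] J. Shi, C. Liu and L. Mackey. Sampling with mirrored Stein operators. *ICLR*, 2022.

[6] L. Sharrock, L. Mackey and C. Nemeth. Learning rate free sampling in constrained domains. *NeurIPS*, 2023.

[7] C. Bonet, T. Uscidda, A. David, P.-C. Aubin-Frankowski and A. Korba. Mirror and preconditioned gradient descent in Wasserstein space. arXiv:2406.08938, 2024.

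[8] A. Gu and J. Kim. Mirror mean-field Langevin dynamics. *ICML*, 2026.

[9] A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.

[10] J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[11] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári and D. Schuurmans. Escaping the gravitational pull of softmax. *NeurIPS*, 2020.

[12] G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

[13] M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: the case of multi-armed bandits. arXiv:2505.03155, 2025.

[14] E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

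[15] G. Cavagnari, G. Savaré and G. E. Sodini. A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211, 2023.

[16] G. Parker. Some convexity criteria for differentiable functions on the 2-Wasserstein space. arXiv:2306.09120, 2023.

## A Appendices

### A.1 Proof of Lemma 1

(a) We follow [15, 16]. Consider a segment in $\Delta^N$ along which no two particles collide. Two sufficiently close configurations on it are optimally coupled by their labels, so short pieces of the segment are geodesics. By Assumption 2, the functions $\Phi-\mu\|X\|^2/2$ and $\|X\|^2/2-\Phi$ are locally convex along the segment, and hence convex along it.

A collision of particles $i$ and $l$ between $X$ and $\bar X$ forces $x^i-x^l$ and $\bar x^i-\bar x^l$ to be linearly dependent. Since $\dim\Delta\ge2$, collision-free segments are dense. By continuity, both functions are convex on $\Delta^N$. Thus $\Phi$ is $\mu$-strongly convex and has a $1$-Lipschitz gradient on the relative interior, which extends continuously to the boundary.

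We have $\Phi(X)\ge\sum_if_t(x^i)-NF^*(f_t)$, with equality at $X_t$. The two sides therefore have the same derivative along $\Delta^N$ at $X_t$. Hence (1) is gradient descent, whichever maximizer is used.

The minimizer of the symmetric function $\Phi$ is unique, so all of its particles coincide. It follows that $\min\Phi/N=\min_xF(\delta_x)$ for every $N$. Since empirical measures are dense, this value is $\inf F$.

(b) Put $\zeta_d=0$, $\bar\zeta=\sum_jx_j\zeta_j$ and $\Sigma=\mathrm{diag}(x)-xx^\top$. The absolute row sums of $\Sigma$ are at most $1/2$, so $\|\Sigma\|\le1/2$. Along $s\mapsto x(y+s\zeta)$ we have $x'=\Sigma\zeta$ and

$$
\langle\nabla f,x''\rangle=\sum_jx_jA_j(\zeta_j-\bar\zeta)^2\le\zeta^\top\Sigma\zeta\le\|\zeta\|^2/2 .
$$

The second derivative of $f(x(y+s\zeta))$ is therefore at most $(\frac14+\frac12)\|\zeta\|^2$ almost everywhere.

(c) The calculation in (b) also applies to $\Phi$, and gives the first two inequalities in (2). Since $|A_j|\le1$, we have $\max\Phi-\min\Phi\le N$. The remaining claims follow. $\square$

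### A.2 Proof of Theorem 3

In this section $\Lambda$ is large. The constants $c,C$ and the symbols $O(\cdot)$ and $o(\cdot)$ depend only on $d$ and $N$. The letter $P$ denotes a power $\Lambda^{C'}$ with $C'=C'(d,N)$. It may be enlarged from line to line until we fix it in Step 5.

**Step 1: Admissibility.** By the definition of $H$,

$$
F_\Lambda(p)=\max_{\theta\in[0,1]^K}\Big\{\int f_\theta\,dp-\sum_kw_k^6\Big(3\theta_k+\frac{\theta_k^2}2\Big)\Big\},\qquad
f_\theta=B_K+\frac\mu2\|x\|^2+\sum_k\theta_k\big(w_k^4B_k+w_k^6\ell_k\big).
$$

The maximum is attained at $\theta_k=H'(\int\psi_k\,dp)$. Every $f_\theta$ is convex. Uniformly in $\theta$ and $x\in\Delta$,

$$
f_\theta=\frac{x_d^2}4+o(1),\qquad\nabla f_\theta=\frac{x_d}2e_d+o(1),\qquad\mathrm{Lip}(\nabla f_\theta)\le\frac12+o(1). \tag{5}
$$

The same estimates hold for each $B_k$. This proves Assumption 1, with $F^*$ the convex conjugate of $F_\Lambda$. It also shows that Lemma 1(b) applies to $f_\theta$ and $B_k$.

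Let $p_s$ be the law of $(1-s)Z_0+sZ_1$ for any coupling $(Z_0,Z_1)$. The functions $B_K$ and $\psi_k$ are convex, and $H$ is convex and nondecreasing. Hence the second derivative of $F_\Lambda(p_s)$, divided by $\mathbb E\|Z_1-Z_0\|^2$, lies almost everywhere between $\mu$ and

$$
\frac12+o(1)+\sum_kw_k^6\sup_\Delta\|\nabla\psi_k\|^2=\frac12+o(1).
$$

This proves Assumption 2. Combined with the calculation in Lemma 1(b), it also shows that the dual functional is geodesically $1$-smooth.

Finally, move a Dirac mass near $e_d$ at unit speed towards the barycenter of $\Delta$. The term $w_1b_1^2$ alone has second derivative $\frac12(1-1/d)+o(1)\ge\frac14$. So the smoothness constant of $F_\Lambda$ is at least $1/4$.

We record two facts for later use. If $\theta_j=0$ for all $j<k$, then

$$
f_\theta=(1+\theta_kw_k^4)B_k+\theta_kw_k^6\ell_k+r,\qquad r\ge0,\qquad r+\|\nabla r\|\le w_k^{14}. \tag{6}
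$$

Indeed, the remaining terms and their gradients are $O(\Lambda^2w_{k+1})=O(w_k^{15})$.

Next, let $z_k\in\Delta$ have last coordinate $\xi$, with the rest of its mass spread uniformly over $S_{k+1}$. For $j\le k$ we have $S_{k+1}\not\subseteq S_j$, so $h_j(z_k)\ge(1-\xi)/(d-1)\ge2\gamma$. Hence

$$
B_k(z_k)=\ell_k(z_k)=0. \tag{7}
$$

**Step 2: The stages.**

**Lemma 7.** *Suppose that $\theta_j=0$ for all $j<k$ from iteration $t$ on. If a particle has $B_k\le4Nw_k^2$ at iteration $t$, then it reaches $B_k\le w_k^2$ within duration $P$, and satisfies this inequality forever after.*

*Proof.* Suppose that $B_k(x)\le4Nw_k^2$. For $j\le k$ we have $b_j^2\le4Nw_k\le\gamma^2/4$, and so $h_j\ge\gamma/2$. The set $I=\{l\in J:x_l\ge\gamma/(2d)\}$ therefore meets $J\setminus S_j$ for every $j\le k$. The uniform distribution $z$ on $I$ thus has $B_k(z)=0$. By convexity,

$$
B_k(x)\le-\sum_{l\in I}z_lA_l[B_k]\le\frac{2d}\gamma\,\|v[B_k]\| .
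$$

By (6), $\|v[f_\theta-B_k]\|=O(w_k^4)$. Lemma 1(b) and $\eta\le1$ now give

$$
B_k^+\le B_k-\frac\eta2\|v[B_k]\|^2+\frac\eta2\|v[f_\theta-B_k]\|^2\le B_k-\eta\,(cB_k^2-Cw_k^8).
$$

If $w_k^2/2\le B_k\le4Nw_k^2$, then $B_k$ decreases by at least $c\eta w_k^4/8$. If $B_k<w_k^2/2$, then $B_k^+\le w_k^2$. $\square$

Set $t_1=0$. Stage $k$ starts at an iteration $t_k$ from which on $\theta_j=0$ for all $j<k$. Let $t_k'$ be the first iteration $t\ge t_k$ at which all particles have $B_k\le4Nw_k^2$. The *main phase* of the stage consists of the iterations $t_k\le t<t_k'$. We denote its duration by $T_k$, and we show below that it is finite.

During the main phase, for every $j\ge k$,

$$
\int\psi_j\,dp_t\ge w_k^{-2}\int B_k\,dp_t>4 ,
$$

so $\theta_j=1$. Thus every particle follows one fixed convex function $f^{(k)}$, which has the form (6) with $\theta_k=1$. By Lemma 1(b), the value of $f^{(k)}$ at each particle is nonincreasing during this phase.

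Let $t_{k+1}$ be the first iteration $t\ge t'_k$ at which all particles have $B_k\le w_k^2$. By Lemma 7, the duration from $t_k'$ to $t_{k+1}$ is at most $P$, and the inequality persists. Since $\ell_k\le2$, we then have $\int\psi_k\,dp_t\le3$ and $\theta_k=0$ forever. So stage $k+1$ can start at $t_{k+1}$.

**Step 3: One main phase.** In stage $k$, call a particle *settled* if $f^{(k)}(x)\le2w_k^{14}$. A settled particle remains settled until the main phase ends.

**Lemma 8.** *The following statements hold in the main phase of stage $k$. Here $m$ denotes the size at $t_k$ of the particle concerned.*

(a) *The iterations at which a particle is unsettled have clock at most $Pm$ and duration at most $e^{Pm}$. In particular, $T_k<\infty$.*

(b) *If $T_k>0$, then some particle has size at most $Pm$ at $t_{k+1}$.*

(c) *A settled particle satisfies $u_j^+-u_j\ge\eta/P$ for all $j\in J\setminus S_{k+1}$.*

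(d) *Suppose that a particle has $x_d\le1/2$ at $t_k$, and has $h_k\le\Lambda x_d$ at some $t\in[t_k,t_k']$. Then $t<t_k'$, and at iteration $t$ we have $b_k\ge\gamma$ and $A_d\ge\Lambda w_kb_k/2\ge w_k$.*

(e) *Suppose that $k\ge2$, and that at $t_k$ a particle has $u_j\ge U\ge1$ for all $j\in J\setminus S_k$. Then $T_k\ge(e^{U/P}-1)/m$.*

*Proof.* (a) By (6) and (7), $f^{(k)}(z_k)\le w_k^{14}$. By convexity, an unsettled particle has $\langle x-z_k,\nabla f^{(k)}(x)\rangle\ge w_k^{14}$. On any initial interval of unsettled iterations, Proposition 2(f) gives

$$
w_k^{14}\,\tau\le C(m+\sqrt\tau).
$$

Hence $\tau\le Pm$, and Proposition 2(d) bounds the duration. Once all particles are settled, the main phase has ended.

(b) Some particle has $B_k>4Nw_k^2$ at iteration $t_k'-1$. It is unsettled throughout the main phase, so its clock from $t_k$ to $t_{k+1}$ is at most $Pm+P$. Apply Proposition 2(d).

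(c) A settled particle has $B_k\le2w_k^{14}$ and $\ell_k\le2w_k^8$. Hence $x_d\ge\xi/2$. Since $\sqrt{w_j}\,\|\nabla b_j\|=O(1)$, we also have $\|\nabla B_k\|=O(\sqrt{B_k})=O(w_k^7)$. For $j\in J\setminus S_{k+1}$, (6) gives

$$
A_j=w_k^6\big(1-h_{k+1}-2x_d(x_d-\xi)\big)+O(w_k^7)\ge w_k^6/2 .
$$

Apply Proposition 2(a).

(d) The inequality $h_k\le\Lambda x_d$ gives $b_k\ge\gamma$. Then $B_k\ge w_k\gamma^2>4Nw_k^2$, so $t<t_k'$. Since $f^{(k)}$ does not increase at the particle, (5) gives $x_d\le2/3$. For every $j$,

$$
A_d[b_j^2]=2b_j\big(\Lambda(1-x_d)+h_j\big)\ge\tfrac23\Lambda b_j .
$$

By (6), $A_d\ge\frac23\Lambda w_kb_k-O(w_k^6)\ge\Lambda w_kb_k/2$.

(e) Since $k\ge2$, we have $B_1\le w_1^2$ at $t_k$. This gives $\Lambda x_d\le2$, so $x_d\le1/2$. As long as $u_j\ge U/2$ for all $j\in J\setminus S_k$,

$$
h_k=x_d\sum_{j\in J\setminus S_k}\frac1{u_j}\le2d\,x_d\le\Lambda x_d ,
$$

and (d) applies. Therefore one of these $u_j$ falls below $U/2$ no later than $t_k'$. Since $u_j^+-u_j\ge-\sigma$, the first such fall requires a clock of at least $U/2$. By then $Y$ has increased by at least $w_kU/2$. Apply Proposition 2(e). $\square$

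**Step 4: The first stage.** Consider the particle in (iii), and put $D_j=u_j-2u_1$ for $2\le j\le d-1$. As long as all $D_j\ge R/2$, we have $h_1\le2d\,x_d/R\le\Lambda x_d$, so Lemma 8(d) applies.

Put $g=2(1+w_1^4)w_1b_1$ and $a=g\,(\Lambda x_d-h_1)\ge0$. By (6),

$$
A_1=-a+O(w_1^6),\qquad A_j=-g-a+O(w_1^6)\quad(2\le j\le d-1).
$$

Proposition 2(a) gives $u_1^+-u_1\le\sigma(-a/2+O(w_1^6))$, whichever sign $A_1$ has. Therefore

$$
D_j^+-D_j\ge-\sigma\big(g+O(w_1^6)\big)\ge-3\sigma w_1b_1\ge-\frac6\Lambda\,(Y^+-Y).
$$

Some $D_j$ falls below $R/2$ no later than $t_1'$. At the first such iteration, $Y$ has increased by at least $\Lambda R/12$. By Proposition 2(b) and 2(e),

$$
T_1\ge\frac{e^{\Lambda R/(12d)}-1}{(d+1)Q}. \tag{8}
$$

Now consider the particle in (ii). We show that it settles much earlier. At every point of $\Delta$, the function $f^{(1)}$ satisfies

$$
A_2-A_1=-g-w_1^6+O(w_1^{14})<0 .
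$$

If $x_2\ge x_1$, then the increment of $y_2-y_1$ is

$$
-\eta x_2(A_2-A_1)-\eta(x_2-x_1)A_1\ \ge\ -(x_2-x_1)\ \ge\ -(y_2-y_1).
$$

So $x_2\ge x_1$ throughout the main phase, and hence $h_1\ge(1-x_d)/2$. If $x_d\le\xi/2$, it follows that $b_1=0$ and

$$
A_d=w_1^6\big(-h_2+2(x_d-\xi)(1-x_d)\big)+O(w_1^{14})<0 .
$$

Thus $Y$ can increase only when $x_d>\xi/2$. In that case $Y\le(d-1)\log(2/\xi)$, and the increase is at most $1$. Initially $Y\le(d-1)\log Q$. Hence $e^Y\le PQ^{d-1}$ throughout the main phase.

By Lemma 8(a), the clock and the size of this particle are at most $PQ$ while it is unsettled. Proposition 2(b) then gives $1/x_d\le PQ^{2d-3}$. Its unsettled iterations therefore have duration at most

$$
PQ^{2d}. \tag{9}
$$

**Step 5: Induction.** Fix $P$ large enough for Lemmas 7 and 8 and for (9). Put $\Theta_k=(d+1)Q+s_{t_k}$. By Proposition 2(b) and 2(d), all sizes at $t_k$ are at most $3\Theta_k$. We prove the following statement for $1\le k\le K$.

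> $(\mathrm I_k)$: $T_k\ge P^5\Theta_k$, and some particle is settled for a duration of at least $T_k/2$ in the main phase of stage $k$.

Choose the constant in the hypothesis $\Lambda R\ge C\log(\Lambda Q)$ large enough. Then (8) and (9) give $(\mathrm I_1)$, and also $T_1\ge P^3e^{\Lambda R/(14d)}$.

Assume $(\mathrm I_k)$ with $k<K$. Then $\Theta_{k+1}\le\Theta_k+T_k+P\le2T_k$. By Lemma 8(c), the particle in $(\mathrm I_k)$ satisfies, at $t_{k+1}$,

$$
u_j\ge\frac{T_k}{2P}-P\ge\frac{T_k}{4P}\qquad\text{for all }j\in J\setminus S_{k+1}.
$$

The term $-P$ accounts for the iterations between $t_k'$ and $t_{k+1}$. The size of this particle is at most $6T_k$. Lemma 8(e) and $T_k\ge P^5$ give

$$
T_{k+1}\ge\frac{e^{T_k/(4P^2)}-1}{6T_k}\ge e^{T_k/(8P^2)}\ge2T_k^2\ge P^5\Theta_{k+1}. \tag{10}
$$

By Lemma 8(b), some particle has size at most $3P\Theta_k$ at $t_{k+1}$. By Lemma 8(a), its unsettled iterations in stage $k+1$ have duration at most

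$$
e^{3P^2\Theta_k}\le e^{3T_k/P^3}\le T_{k+1}/2 .
$$

This proves $(\mathrm I_{k+1})$.

Put $a_k=T_k/P^3$, so that $a_k\ge P^2$. By (10), $a_{k+1}\ge P^{-3}e^{Pa_k/8}\ge e^{a_k}$. Since $a_1\ge e^{\Lambda R/(14d)}$, we obtain

$$
T_K\ge\exp_K\big(\Lambda R/(14d)\big).
$$

If $s_t$ is smaller than the right-hand side, then $t<t_K'$. By (2),

$$
F_\Lambda(p_t)\ge F_\Lambda(p_{t_K'-1})\ge\int B_K\,dp_{t'_K-1}>4w_K^2 .
$$

On the other hand, (7) gives $B_k(z_K)=0$ and $\psi_k(z_K)\le2$ for all $k$. Hence $\inf F_\Lambda\le F_\Lambda(\delta_{z_K})\le\mu/2$, and $\mathrm{Err}_t\ge w_K^2$. Both $w_K^2$ and $\mu$ are at least $\Lambda^{-C}$ for large $C$. $\square$

### A.3 Proof of Theorem 4

In this section constants may depend on $F$, $d$ and $N$. They do not depend on $Q$, the initial particles or the stepsizes.

**Step 1: Critical configurations.** Let $A^i_j(X)$ be the derivative of $\Phi$ with respect to $x^i$ in the direction $e_j-x^i$. Let $V(X)=(x^i_jA^i_j(X))_{i\le N,\,j\in J}$. By Lemma 1, these functions are continuous on $\Delta^N$, and $V(X_t)=V_t$.

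Call $X$ *critical* if $V(X)=0$. Then $x^i_jA^i_j=0$ for all $j$, including $j=d$. Call particle $i$ *blocked* at a critical $X$ if $A^i_j(X)<0$ for some $j$. By convexity,

$$
\Phi(Z)\ge\Phi(X)+\sum_{i,j}z^i_jA^i_j(X).
$$

Hence a critical $X$ minimizes $\Phi$ among all $Z$ with $\operatorname{supp}z^i\subseteq\operatorname{supp}x^i$ for every blocked $i$.

By strict convexity, a critical configuration is determined by the supports of its particles. There are therefore at most $(2^d-1)^N$ critical configurations. The minimizer $X^*$ is critical, and it is the only one without a blocked particle.

**Step 2: Dividing the run into blocks.** Choose $\rho>0$ and $c>0$ with two properties. First, distinct critical configurations are more than $4\rho$ apart. Second, on the open ball of radius $\rho$ around a critical $X$, every coordinate that is positive at $X$ is at least $c$, and every $A^i_j$ that is negative at $X$ is at most $-c$. By compactness, there is $a\in(0,\rho]$ such that $\|V\|>a$ outside these balls.

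We claim that every passage from one ball to another decreases $\Phi$ by at least $a\rho$. Consider the steps from the last iterate in the first ball to the first iterate in another ball. Their total length exceeds $2\rho$. All except the first start outside the balls. By (2), the first either has $\|V\|>a$ or has length at most $\rho/2$. So the steps with $\|V\|>a$ have total length at least $\rho$. By (2), each of them decreases $\Phi$ by at least $a$ times its length, which proves the claim.

Choose $\delta\in(0,a\rho/3]$ such that $\{\Phi\le\Phi(X^*)+\delta\}$ lies in the ball around $X^*$. Then choose $a'\in(0,a]$ such that, whenever $\|V(Z)\|\le a'$, the value $\Phi(Z)$ is within $\delta$ of the value at the center of the ball containing $Z$.

Call iteration $t$ *quiet* if $\|V_t\|\le a'$, and *label* it with the center of its ball. By (2), all other iterations together have duration at most $2N/a'^2$. If two quiet iterations have different labels, the value of $\Phi$ at the later label is smaller by at least $a\rho-2\delta>0$.

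We can therefore divide the run into at most $(2^d-1)^N$ consecutive *blocks*. The quiet iterations in a block share one label, and the values of $\Phi$ at the labels decrease strictly from block to block.

**Step 3: One block.** Consider a block with label $X\ne X^*$. Let $s$ be the elapsed time and $M$ the largest size at its start. By Proposition 2, $M\le C(Q+s)$. Below, "blocked" and "support" refer to $X$. We prove three bounds, each of which holds on every finite initial part of the block.

**(B1)** *Every blocked particle has clock at most $CM$ and keeps size at most $CM$. The block has duration at most $e^{CM}$.*

Let $\tau$ be the clock of a blocked particle, and let $A_j<0$ at $X$. Suppose first that $j\in J$. Then $u_j$ decreases by at least $c\sigma/2$ at quiet iterations, and increases by at most $2\eta$ at the others. Since $u_j>0$, we get $\tau\le CM$.

If $j=d$, the same argument applies to $Y$, using its lower bound from Proposition 2(b). It gives

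$$
c\tau\le M+C+(d-1)\log(M+3\tau),
$$

and again $\tau\le CM$. The other assertions follow from Proposition 2(d).

**(B2)** *If the support of a blocked particle contains $d$, then the duration is at most $CM$.*

For this particle, $\sigma\ge c\eta$ at quiet iterations. Apply the clock bound in (B1).

**(B3)** *If a blocked particle has support exactly $J$, then the duration is at most $C(Q+s)$.*

For this particle, only $A_d$ can be negative at $X$. At quiet iterations we therefore have $A_d\le-c$ and $\omega x_d\ge c$. By Proposition 2(c), $\omega$ decreases by at least $c^2\eta/(2d)$ at these iterations, and increases by at most $\eta$ at the others. At the start of the block, $\omega\le Q+s$. Since $\omega>0$, the bound follows.

By (B1), every block with a label other than $X^*$ is finite. Since $\sum_t\eta_t=\infty$, there is a quiet iteration with label $X^*$. Let $s_*$ be the elapsed time at the first one.

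**Step 4: Counting the exponentials.** We show that $s_*\le\exp_{k_N}(CQ)$. We use repeatedly that $C\exp_k(b)\le\exp_k(Cb)$ for $b,C\ge1$, and that the number of blocks is bounded.

For any $N$, (B1) shows that a block replaces $Q+s$ by at most $e^{C(Q+s)}$. This proves the bound for $N\ge3$.

For $N=1$, the particle is blocked in every block before the last. Its size stays at most $CQ$ in these blocks, so $s_*\le e^{CQ}$.

Now let $N=2$. For nonempty $S\subseteq J$, put

$$
\Phi_S=\min\{\Phi(x,x'):\operatorname{supp}x\subseteq S\}.
$$

By Step 1 and symmetry, a critical configuration with exactly one blocked particle, of support $S\subseteq J$, has value exactly $\Phi_S$.

Call a block with a label other than $X^*$ *long* if the support of every blocked particle is a proper subset of $J$. By (B2) and (B3), every other block before the last multiplies $Q+s$ by at most a constant. If there is no long block, we are done. Otherwise it suffices to bound the elapsed time at the end of the last long block.

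Let $X^\circ$ be the label of that block, and let $S^\circ\subsetneq J$ be the support of one of its blocked particles. The label $X$ of every earlier block satisfies

$$
\Phi(X)>\Phi(X^\circ)\ge\Phi_{S^\circ}\ge\Phi_J. \tag{11}
$$

Consider such an earlier block. If both particles are blocked, (B1) shows that it replaces $M$ by at most $CM$. The same holds by (B2) if the support of a blocked particle contains $d$.

In the remaining case, exactly one particle is blocked, its support $S$ is contained in $J$, and $M$ is replaced by at most $e^{CM}$. The label then has value $\Phi_S$. Different blocks of this kind have different sets $S$, and (11) excludes both $S=S^\circ$ and $S=J$. Since $J$ has $K+1$ nonempty subsets, there are at most $K-1$ blocks of this kind.

It follows that $M\le\exp_{K-1}(CQ)$ at the start of every block up to and including the last long one. By (B1), these blocks have total duration at most $\exp_K(CQ)$. Hence $s_*\le\exp_K(CQ)$.

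**Step 5: The last block.** From time $s_*$ on, we have $\Phi(X_t)\le\Phi(X^*)+\delta$, so the iterates remain in the ball around $X^*$. Every coordinate that is positive at $X^*$ then stays at least $c$. By convexity and the identity $x_dA_d=-\sum_{j\in J}x_jA_j$,

$$
N\,\mathrm{Err}_t\le-\sum_{i,j}x^{*i}_jA^i_j(X_t)\le C\|V_t\| .
$$

By (2), $\mathrm{Err}_{t+1}\le\mathrm{Err}_t-\eta_t\,\mathrm{Err}_t^2/C$. So $1/\mathrm{Err}_t$ increases by at least $\eta_t/C$ at each step, unless the error is already zero. This gives $\mathrm{Err}_t\le C/(s_t-s_*)$, which is at most $2C/s_t$ when $s_t\ge2s_*$. Together with Step 4, this proves the theorem. $\square$
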